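\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\ej}{\varepsilon_{\mathrm{Jac}}}
\newcommand{\td}{\mathrm{d}}

\title{Dimension barriers for operator splitting and other fixed-coefficient diffusion samplers of bounded weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study diffusion samplers that combine score evaluations and Gaussian noise linearly, with times and coefficients chosen independently of the data. They include operator-splitting, Runge--Kutta and multistep schemes of every order, with or without injected noise. Adaptive algorithms can sample every Gaussian-smoothed distribution on $\R^d$ with second moment $O(d)$ using $\tilde O(\sqrt d)$ evaluations of a sufficiently accurate learned score. We prove that fixed-coefficient samplers cannot do so if the total weight of their coefficients is bounded, as it is for the standard stable schemes. First, even constant total variation accuracy requires $\Omega(d^{2/3}/\log^2(d/\varepsilon))$ evaluations when the score and Jacobian errors are at most $\varepsilon>0$. Second, consider the guarantee that the adaptive algorithms provide: a Hellinger error of at most $\mathrm{poly}(d)$ times the $L^2$ score error, plus an arbitrarily small inverse polynomial. For this guarantee, the optimal exponent of $d$ for fixed-coefficient samplers of bounded weight is exactly one.
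\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{iffusion} models generate data by integrating a differential equation whose drift contains a learned score \cite{Ho,Song}. The cost of a sample is the number $T$ of score evaluations. DDPM, DDIM, high-order solvers and their stochastic variants \cite{Ho,DDIM,Lu,Karras} spend these evaluations in the same way. A time grid and a table of coefficients are fixed, and every new point is a linear combination of earlier points, earlier scores and Gaussian noise.

For data without smoothness assumptions, the known guarantees for such samplers need at least order $d$ evaluations. DDPM needs $\tilde O(d)$ \cite{Benton,LiYan}, and high-order solvers improve the dependence on the accuracy but not on the dimension \cite{LiHigh,Huang}. Sublinear bounds are available under Lipschitz conditions; see for example \cite{Gupta}. In particular, Liu, Liu and Gu \cite{LLG} construct splitting samplers of arbitrary order. For the Strang scheme they state a total variation (TV) bound of order $d/T^2+\sqrt d\,\es+d\,\ej$, up to a logarithm, where $\es$ and $\ej$ are the errors of the score and of its Jacobian. This corresponds to about $\sqrt d$ evaluations, with constants that depend on the regularity of the score and of the numerical density. They propose to study other composition-type samplers along the same lines.

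The rate $\sqrt d$ has since turned out to be the right one for general data and unrestricted algorithms. Xun and Price \cite{XP} prove a lower bound $\tilde\Omega(\sqrt d)$. Chen et al.\ \cite{Settling} and Wang and Zhang \cite{WZ} prove matching upper bounds. Both algorithms estimate the posterior covariance along the trajectory, adapt the step size to it, and correct each step by rejection sampling. This leaves open whether a well-designed fixed scheme, perhaps of high order and with the right amount of noise, could do as well. To our knowledge, the existing lower bounds do not exclude it. Those for particular solvers, such as \cite{Jiao}, use Gaussian data and stop at $\sqrt d$. Those above $\sqrt d$ in \cite{Settling,WZ} need a score error of at least about $d^{-1/4}$ relative to the target accuracy. This includes the result on fixed noise levels in \cite[Theorem K.1]{WZ}, where a time-averaged error may concentrate on the chosen levels.

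In this paper, we show that no fixed scheme of bounded weight attains the rate $\sqrt d$. The weight $W$ is the sum, over the evaluations in a fixed time range, of the largest coefficient with which each one is used. It is $O(1)$ for the standard stable schemes of any fixed order. Our data are Gaussian smoothings of distributions with second moment $O(d)$. For $1\le W\le T$, Theorem~\ref{thm:tv} shows that the worst-case TV error is at least $0.9$ unless
\[
T^3W\gtrsim d^2/\log^6(d/\varepsilon),
\]
even if the learned score is smooth in space and $\es,\ej\le\varepsilon$. For bounded weight and any inverse-polynomial $\varepsilon$, this means $\tilde\Omega(d^{2/3})$ evaluations.

We then determine the exponent for the stronger guarantee of \cite{Settling}, in which the Hellinger error is linear in $\es$ down to any inverse-polynomial level. Fix $\eta\in(0,1)$ and $b\ge1$, let $\varepsilon=d^{-b}$, and let $d$ be large. If $1\le W\le T$ and $TW\le d^{1-\eta}$, some measurable learned score with $\es\le\varepsilon$ causes a Hellinger error of at least $d^{-5}\varepsilon^{1-\eta}$ (Theorem~\ref{thm:hel}). Conversely, a fixed scheme with $d^{1+\eta}$ evaluations and bounded weight has Hellinger error at most $d^{-b}+d^3\es$ (Theorem~\ref{thm:upper}). For this guarantee, bounded-weight fixed schemes are therefore quadratically slower than adaptive ones.

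Our examples start from the random codebook of hidden rate of \cite{XP}, whose score can be hidden outside a critical time window. We take a product of such blocks; a blockwise construction is used for a different purpose in \cite{Kou}. In a block of dimension $n$, the window has length about $n^{-1/2}$, but each trajectory commits to a codeword in time about $n^{-1}$, as observed in \cite{Settling}. Under the true distribution, a block is thus rarely seen in the middle of this transition. The new ingredient is a pathwise inequality, Lemma~\ref{lem:path}, which says that a sampler with small coefficients cannot reach a codeword without being seen there. On a coarse grid, too many blocks are then in transition at the same evaluation. Such points have negligible probability under the true distribution, so an accurate learned score may be wrong on them.

The lower bounds have three restrictions. They need a nonzero score error, they need the bound on $W$, and the data distribution is chosen after the schedule. We also do not determine the exponent for constant TV accuracy, which lies between $2/3$ and $1$.

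\section{Diffusion Probabilistic Models}
We use the variance-preserving forward process $x_t\mid x_0\sim\mathcal N(e^{-t}x_0,(1-e^{-2t})I)$, $t\ge0$. Other variance-preserving schedules are time changes of it. Let $\mathcal D_d$ be the class of laws of
\[
x_0=(X+Z)/\sqrt2,\qquad \E\|X\|^2\le4d,
\]
where $Z\sim\mathcal N(0,I_d)$ is independent of $X$. Sampling from $\mathcal D_d$ amounts to sampling an arbitrary $X$ with early stopping at a constant noise level. The marginal density $q(\cdot,t)$ is that of
\begin{equation}\label{eq:marg}
\rho X+\sigma Z,\qquad \rho=\rho(t)=e^{-t}/\sqrt2,\qquad \sigma=\sigma(t)=\sqrt{1-\rho^2}.
\end{equation}
The score is $s=\nabla\log q$. We work with the \emph{residual} $r(x,t)=x+s(x,t)$, which vanishes for standard Gaussian data. The probability flow ODE \cite{Song} is
\begin{equation}\label{eq:ode}
x'(t)=-x(t)-s(x(t),t)=-r(x(t),t),
\end{equation}
and it transports the marginals $q(\cdot,t)$ to one another.

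A learned score is a Borel function $s_\theta$, and $r_\theta=x+s_\theta$. As in \cite{LLG}, its errors are
\[
\es=\sup_{t\ge0}\bigl(\E_{q(\cdot,t)}\|s_\theta-s\|^2\bigr)^{1/2},\qquad
\ej=\sup_{t\ge0}\E_{q(\cdot,t)}\|Js_\theta-Js\|_{\mathrm{op}},
\]
the second being defined when $s_\theta$ is differentiable in $x$. The Hellinger distance is given by $\He^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It satisfies $\TV\le\He$ and $\He^2\le\mathrm{KL}$, and $\He(p,q)\ge|\sqrt{p(A)}-\sqrt{q(A)}|$ for every event $A$. We write $\gamma$ for the standard Gaussian density. For $\xi\sim\mathcal N(0,I_n)$ we often use $\PP(\|\xi\|>\sqrt n+y)\le e^{-y^2/2}$.

\section{Formulation of Samplers}
\subsection{Composition samplers}
Consider any scheme whose points are linear combinations, with prescribed scalar coefficients, of earlier points, earlier scores and Gaussian vectors. Substituting $s_\theta=r_\theta-x$ and expanding the recursion puts it in the following form.

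\begin{definition}\label{def}
A \emph{composition sampler} with $T$ evaluations is given by times $t_1,\dots,t_T\ge0$ and real coefficients $a_{kj},b_{ki}$. It draws independent $\xi_1,\dots,\xi_{T+1}\sim\mathcal N(0,I_d)$, computes
\begin{equation}\label{eq:sampler}
x_k=g_k+\sum_{j<k}a_{kj}\,r_\theta(x_j,t_j),\qquad g_k=\sum_i b_{ki}\xi_i,\qquad k=1,\dots,T+1,
\end{equation}
and outputs $x_{T+1}$, whose law is denoted by $\tilde q$. The times and coefficients may be random and independent of the $\xi_i$. Their law does not depend on the data or on $s_\theta$. Put $\omega_j=\max_k|a_{kj}|$. The sampler has \emph{weight at most $W$} if, almost surely,
\[
\sum_{j:\ t_j\in[1/4,\,2]}\omega_j\le W.
\]
\end{definition}

More Gaussian vectors would add nothing, since the law of $(g_k)$ is determined by a covariance matrix of size $T+1$. The times need not be ordered or distinct, and the coefficients may be negative. No consistency or order condition is imposed. We set $t_{T+1}=0$.

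\subsection{Samplers based on operator splitting and other schemes}
A splitting step of size $h$ for \eqref{eq:ode} alternates the linear flows $x\mapsto e^{ah}x$ with Runge--Kutta approximations of the flow of $s_\theta$ \cite{LLG}. For a fixed order it has boundedly many stages. Each stage, and the new state, equals $1+O(h)$ times the old state plus residuals from this step with coefficients $O(h)$. A residual evaluated at $t_j\le2$ is then carried over a remaining time $O(1)$, so $\omega_j=O(h)$. Summing over the steps gives $W=O(1)$ on every decreasing grid with steps at most one.

Injected noise changes only the $g_k$. The same calculation therefore covers DDIM, DDPM, explicit stochastic Runge--Kutta schemes and randomized midpoints. Zero-stable multistep schemes also have $W=O(1)$. Repeating every step in $O(\log d)$ Picard sweeps multiplies $W$ by $O(\log d)$.

\section{Error Analysis}
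In this section we construct one block of the hard distribution. We first show that its transition region has small probability, and then that a composition sampler must visit this region.

\subsection{Setting and assumptions}
\begin{assumption}\label{ass}
The positive integers $n\le d$ and $m$ and the number $\Lambda$ satisfy
\[
\Lambda\ge\max\{1,\log d\},\qquad n\ge10^7\Lambda,\qquad B:=\sqrt n/m\ge8\Lambda.
\]
\end{assumption}

This assumption is in force in Lemmas~\ref{lem:info}--\ref{lem:acc}. It implies $\Lambda\ge\log n\ge16$. Put
\[
\Gamma=16\sqrt{n\Lambda},\qquad M=\Bigl\lfloor\frac{n}{50\Gamma}\Bigr\rfloor\ge\frac{\sqrt{n/\Lambda}}{1600},\qquad I(t)=-n\log\sigma(t).
\]
Draw $l$ uniformly from $\{1,\dots,M\}$ and let $N=\lceil\exp(n/25+3\Gamma l)\rceil$. The \emph{codebook} consists of $N$ independent vectors $c_1,\dots,c_N\sim\mathcal N(0,I_n)$.

Call a time $t$ \emph{noisy} if $I(t)\le\log N-\Gamma$, \emph{clean} if $I(t)\ge\log N+\Gamma$, and \emph{critical} otherwise. Let $\mathcal C$ be the set of critical times. The sets $\mathcal C$ for different $l$ are disjoint. On each of them $n/25\le I(t)\le n/6$, while $I$ is decreasing, $I(2)<n/25$ and $I(1/4)>n/6$. Hence $t=0$ is clean, $N\le e^{n/6}$, and
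\begin{equation}\label{eq:window}
\mathcal C\subset[1/4,2],\qquad \PP(t\in\mathcal C)\le1/M\quad\text{for every }t.
\end{equation}

The block is obtained by taking $X\sim\frac12\gamma+\frac1{2N}\sum_\nu\delta_{c_\nu}$ in \eqref{eq:marg}. Define
\[
z_\nu(x,t)=\frac{\sigma^{-n}\gamma((x-\rho c_\nu)/\sigma)}{N\gamma(x)},\qquad
v_\nu=\nabla\log z_\nu=\frac{\rho(c_\nu-\rho x)}{\sigma^2},\qquad
u=\log\Bigl(1+\sum_\nu z_\nu\Bigr).
\]
The density of the block is $q_\circ=\gamma e^u/2$, and its residual is $r_\circ=\nabla u=e^{-u}\sum_\nu z_\nu v_\nu$. In particular,
\begin{equation}\label{eq:L1}
\|r_\circ\|\,q_\circ=\tfrac12\Bigl\|\sum_\nu z_\nu v_\nu\Bigr\|\,\gamma .
\end{equation}
Since $\rho^2\le1/2$, we also have
\begin{equation}\label{eq:grad}
\|\nabla u(x,t)\|\le6\sqrt n\qquad\text{if }\|x\|\le3\sqrt n\text{ and }\max_\nu\|c_\nu\|\le2\sqrt n .
\end{equation}

\subsection{A modified residual}
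We say that $x\in\R^n$ is \emph{locked} at time $t$ if $\|x\|\le2\sqrt n$ and $u(x,t)>B$. Informally, such a point has committed to the codebook. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Define
\begin{equation}\label{eq:rt}
\tilde r(x,t)=\chi\Bigl(\frac{\|x\|^2}{n}-3\Bigr)\,r_\circ(x,t)\times
\begin{cases}
0,&t\text{ noisy},\\
1,&t\text{ critical},\\
1-\chi(u(x,t)-B),&t\text{ clean}.
\end{cases}
\end{equation}
At a point that is not locked, $\tilde r$ can be nonzero only at critical times. To measure how far such a point is into the transition, put
\begin{equation}\label{eq:psi}
\psi=\chi(u-B)\frac{\lambda}{m+\lambda}\in[0,1],\qquad \lambda=\sqrt{1+\|r_\circ\|^2},\qquad
\bar\psi(t)=\int\psi(x,t)q_\circ(x,t)\,\td x .
\end{equation}

\subsection{Local estimates}
Fix $N$ and $t$. Under $\PP^*$, let $(x,c)$ be a pair of standard Gaussian vectors in $\R^n$, jointly Gaussian with cross-covariance $\rho I$. Let $z,v$ be $z_\nu,v_\nu$ with $c$ in place of $c_\nu$. Then $Nz$ is the density of $(x,c)$ with respect to $\gamma\otimes\gamma$. If $x\sim\gamma$ is independent of the codebook, it follows that
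\begin{equation}\label{eq:plant}
\E\Bigl[\sum_\nu z_\nu\Phi(x,c_\nu)\Bigm|x\Bigr]=\E^*[\Phi(x,c)\mid x].
\end{equation}
Under $\PP^*$, the vector $v$ is centred Gaussian with covariance $(\rho/\sigma)^2I\preceq I$, and it is independent of $x$.

\begin{lemma}\label{lem:info}
Under $\PP^*$, each of the two events $\pm(\log z-I(t)+\log N)\ge\Gamma/2$ has probability at most $e^{-16\Lambda}$. If $t$ is critical, $\log z$ has a density bounded by $2/\sqrt n$.
\end{lemma}
\begin{proof}
Write $x=(\sqrt{1+\rho}\,U+\sqrt{1-\rho}\,V)/\sqrt2$ and $c=(\sqrt{1+\rho}\,U-\sqrt{1-\rho}\,V)/\sqrt2$ with independent standard Gaussians $U,V$. This gives the classical identity
\[
\log(Nz)-I(t)=\tfrac\rho2(\|U\|^2-\|V\|^2)=\rho\langle\xi,\xi'\rangle,
\]
where $\xi,\xi'=(U\pm V)/\sqrt2$ are independent standard Gaussians. For $|a|\le1/2$ we have $\E e^{a\langle\xi,\xi'\rangle}=(1-a^2)^{-n/2}\le e^{na^2}$. Hence each tail at level $y\le n$ is at most $e^{-y^2/(4n)}$, and we take $y=\Gamma/2$.

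At a critical time, $I(t)\ge n/25$ gives $\rho\ge1/4$. Conditioning on $\xi'$ bounds the density by $4(2\pi)^{-1/2}\E\|\xi'\|^{-1}\le4(2\pi(n-2))^{-1/2}\le2/\sqrt n$.
\end{proof}

The next lemma shows that codewords of small weight nearly cancel.

\begin{lemma}\label{lem:small}
For $y>0$, let $G_y=\sum_\nu z_\nu v_\nu\one\{z_\nu\le y\}$, with $x\sim\gamma$ independent of the codebook. Then $\E\|G_y\|\le\PP^*(z>y)^{1/2}+\sqrt{ny}$.
\end{lemma}
\begin{proof}
By \eqref{eq:plant} and $\E^*[v\mid x]=0$, we have $\E[G_y\mid x]=-\E^*[v\one\{z>y\}\mid x]$. By Cauchy--Schwarz in each unit direction, its norm is at most $\PP^*(z>y\mid x)^{1/2}$. Given $x$, the summands are independent, so their total variance is at most $y\,\E[\sum_\nu z_\nu\|v_\nu\|^2\mid x]\le ny$.
\end{proof}

Call the time $t$ \emph{good} for a codebook if $\int\|\tilde r-r_\circ\|q_\circ\,\td x\le e^{-4\Lambda}$ at that time. Call the codebook \emph{regular} if $\max_\nu\|c_\nu\|\le2\sqrt n$ and a sample from $q_\circ(\cdot,0)$ is locked at time $0$ with probability at least $0.49$.

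\begin{lemma}\label{lem:block}
Conditionally on $N$, the following hold.
\begin{enumerate}
\item[(a)] Each fixed time is good with probability at least $1-e^{-3\Lambda}$.
\item[(b)] If $t$ is critical, then $\E\bar\psi(t)\le3\log n/m$.
\item[(c)] The codebook is regular with probability at least $1-e^{-3\Lambda}$.
\item[(d)] For each fixed $(g,t)$, $\PP(u(g,t)>B/2)\le2e^{-4\Lambda}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We bound the expected error using \eqref{eq:L1} and \eqref{eq:plant}. For noisy $t$, take $y=e^{-\Gamma/2}\le e^{-16\Lambda}$. Lemma~\ref{lem:info} gives $\PP^*(z>y)\le e^{-16\Lambda}$. By Lemma~\ref{lem:small} and Cauchy--Schwarz, the expected error is at most
\[
\E\|G_y\|+\E^*[\|v\|;z>y]\le3\sqrt n\,e^{-8\Lambda}.
\]
At the other times, the radial cutoff costs at most $\E^*[\|v\|;\|x\|^2>3n]\le\sqrt n\,e^{-n/4}$. At a clean time, the second cutoff acts only where $u<B+1$. There, $\log z_\nu<B+1\le\Gamma/2$ for all $\nu$. Its cost is thus at most $\E^*[\|v\|;\log z\le\Gamma/2]\le\sqrt n\,e^{-8\Lambda}$. In all cases the expected error is at most $e^{-7\Lambda}$, and Markov's inequality applies.

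(b) Where $\max_\nu z_\nu\le1$, use $\psi\le(1+\|r_\circ\|)/m$. Elsewhere, use $\psi\le\one\{u<B+1\}$. This gives
\[
\E\bar\psi(t)\le\frac1m+\frac{\E\|G_1\|}{2m}+\frac12\E\Bigl[e^u\sum_\nu\one\{1<z_\nu\le e^{B+1}\}\Bigr],
\]
with $x\sim\gamma$ on the right. Splitting according to whether $\|v\|\le2\sqrt n$, Lemmas~\ref{lem:info} and~\ref{lem:small} yield
\[
\E\|G_1\|\le\E\|G_{1/n}\|+\E^*[\|v\|;1/n<z\le1]\le2+2\sqrt n\,\frac{2\log n}{\sqrt n}+\sqrt n\,e^{-n/4}\le3+4\log n .
\]
Next, $\E[e^u\mid x,c_\nu]\le2+z_\nu$, which is at most $3z_\nu$ when $z_\nu>1$. The last term is therefore at most $\frac32\PP^*(0<\log z\le B+1)\le3(B+1)/\sqrt n\le6/m$. The sum is at most $(8.5+2\log n)/m\le3\log n/m$.

(c) The norm condition fails with probability at most $Ne^{-n/2}\le e^{-n/3}$. Averaged over the codebook, a sample from the codeword half of the mixture and its own codeword have law $\PP^*$. Since $t=0$ is clean and $u\ge\log z_\nu$, this sample fails to be locked with probability at most $e^{-16\Lambda}+e^{-n/2}$. Markov's inequality at level $0.02$ proves the claim.

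(d) We have $\E e^{u(g,t)}=2$ and $B/2\ge4\Lambda$.
\end{proof}

\subsection{Global estimate along a trajectory}
We now follow one block of a run. To become locked, it needs either one evaluation with a large residual or enough accumulated displacement from small ones. The statistic $\psi$ records both.

\begin{lemma}\label{lem:path}
Let the codebook be regular, and let $\mathcal R\subset\{1,\dots,T+1\}$ contain $T+1$. Suppose that points $x_k,g_k\in\R^n$ satisfy, for every $k\in\mathcal R$,
\begin{equation}\label{eq:hyp}
u(g_k,t_k)\le\frac B2,\qquad
\|x_k-g_k\|\le\frac1{24m}+\sum_{j\in\mathcal R,\ j<k}\omega_j\|\tilde r(x_j,t_j)\| .
\end{equation}
If $x_{T+1}$ is locked at time $0$, then
\begin{equation}\label{eq:toll}
\sum_{j\in\mathcal R,\ t_j\in\mathcal C}(1+24m^2\omega_j)\,\psi(x_j,t_j)>\frac12 .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:toll} fails. Let $k$ be the first index in $\mathcal R$ for which $x_k$ is locked at time $t_k$. Consider $j\in\mathcal R$ with $j<k$ and $\tilde r(x_j,t_j)\ne0$. Then $\|x_j\|\le2\sqrt n$, and since $x_j$ is not locked, $u(x_j,t_j)\le B$. By \eqref{eq:rt}, the time $t_j$ is critical.

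At this point $\psi=\lambda/(m+\lambda)\le1/2$. Hence $\lambda\le m$ and $\|\tilde r\|\le\lambda\le2m\psi$. It follows that
\[
\|x_k-g_k\|\le\frac1{24m}+2m\sum_{j\in\mathcal R,\ t_j\in\mathcal C}\omega_j\psi(x_j,t_j)\le\frac1{12m}.
\]
The segment from $g_k$ to $x_k$ lies in the ball of radius $3\sqrt n$. By \eqref{eq:grad}, $u(x_k,t_k)\le B/2+6\sqrt n/(12m)=B$. This contradicts the choice of $k$.
\end{proof}

\section{Total variation error of the sampler}
We now place many blocks side by side. A sample has about half of its blocks locked, and each of these must satisfy \eqref{eq:toll}. The learned score will limit the sum of $\psi$ over the blocks at any single evaluation.

\subsection{The data and the learned score}
Let $P\le d/n$ and write $x=(x^1,\dots,x^P,x^\perp)$ with $x^i\in\R^n$. Take $P$ independent copies of the block, all with the same codebook, and let $x^\perp$ be standard Gaussian. For a regular codebook, this law belongs to $\mathcal D_d$. Its residual is $r=(r_\circ(x^1,t),\dots,r_\circ(x^P,t),0)$.

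We define two learned residuals. At times that are not good, both equal $r$. At good times, set
\begin{align*}
r^0(x,t)&=\bigl(\tilde r(x^1,t),\dots,\tilde r(x^P,t),0\bigr),\\
r^1(x,t)&=\chi\Bigl(\sum_{i=1}^P\psi(x^i,t)-2P\bar\psi(t)-4\Lambda\Bigr)\,r^0(x,t).
\end{align*}
Both are smooth in $x$.

\begin{lemma}\label{lem:acc}
There is an absolute constant $C_0$ with the following property. If $\varepsilon\in(0,1/2]$, $\Lambda=C_0\log(d/\varepsilon)$ and the codebook is regular, then $r^0$ and $r^1$ both have $\es,\ej\le\varepsilon/2$.
\end{lemma}
\begin{proof}
Fix a good time, let $F$ be $r^0-r$ or $r^1-r$, and take expectations under $q(\cdot,t)$. The variables $\psi(x^i,t)$ are independent and lie in $[0,1]$, so $\E\exp\sum_i\psi(x^i,t)\le\exp(2P\bar\psi(t))$. The cutoff in $r^1$ therefore differs from $1$ with probability at most $e^{-4\Lambda}$. Since $\|r^0\|\le6\sqrt d$ by \eqref{eq:grad},
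\[
\E\|F\|\le(P+6\sqrt d)e^{-4\Lambda}\le e^{-2\Lambda}.
\]

The function $u$ is the logarithm of a sum of exponentials of quadratics. Its partial derivatives of orders one to three are bounded by $C(\sqrt n+\|x\|)^3$. By the chain rule, $s$, $F$ and the first two derivatives of $F$ are bounded by $d^C(1+\|x\|)^C$, with absolute constants. Every fixed moment of $\|x\|$ is polynomial in $d$. Cauchy--Schwarz and integration by parts now give
\begin{gather*}
\E\|F\|^2\le(\E\|F\|\,\E\|F\|^3)^{1/2}\le d^Ce^{-\Lambda},\\
\E\|JF\|_{\mathrm F}^2=-\E\langle F,\Delta F+(JF)s\rangle\le d^Ce^{-\Lambda/2}.
\end{gather*}
The Frobenius norm dominates the operator norm, so a large $C_0$ suffices.
\end{proof}

\subsection{Main TV error bound}
\begin{theorem}\label{thm:tv}
There is an absolute constant $c>0$ such that the following holds. Let $\varepsilon\in(0,1/2]$ and $1\le W\le T$, and suppose that
\begin{equation}\label{eq:main}
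T^3W\le c\,\frac{d^2}{\log^6(d/\varepsilon)} .
\end{equation}
For every composition sampler with $T$ evaluations and weight at most $W$, there are a data distribution in $\mathcal D_d$ and a learned score, smooth in $x$, such that
\[
\es\le\varepsilon,\qquad\ej\le\varepsilon,\qquad\TV\bigl(\tilde q,q(\cdot,0)\bigr)\ge0.9 .
\]
\end{theorem}
\begin{proof}
Take $\Lambda=C_0\log(d/\varepsilon)$, $P=m=100\lceil\sqrt{T/W}\rceil$ and $n=\lfloor d/m\rfloor$. Then $T\le m^2W$ and $mW\le200\sqrt{TW}$. Condition \eqref{eq:main} gives $n\ge C_1\Lambda^3TW$, where $C_1$ can be made arbitrarily large by decreasing $c$. Hence
\[
B\ge\frac{\sqrt{C_1}}{200}\Lambda^{3/2}W,\qquad M\ge\frac{\sqrt{C_1}}{1600}\Lambda\sqrt{TW},
\]
and Assumption~\ref{ass} holds. Also $m\le d$ and $T+1\le d$.

Draw the codebook independently of the sampler and run the sampler with $r_\theta=r^1$. Let $\mathcal G$ be the event that the codebook is regular, that $t_1,\dots,t_T$ are good, and that $u(g_k^i,t_k)\le B/2$ for all $i$ and $k$. By Lemma~\ref{lem:block},
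\[
\PP(\mathcal G^c)\le de^{-3\Lambda}+2d^2e^{-4\Lambda}\le0.01 .
\]

Let $\mathcal R$ consist of $T+1$ and of the evaluations at which the cutoff in $r^1$ is nonzero. On $\mathcal G$, all other evaluations return zero, so every block satisfies \eqref{eq:hyp}. For $j\in\mathcal R$ with $j\le T$ we have
\[
\sum_{i=1}^m\psi(x_j^i,t_j)\le2m\bar\psi(t_j)+4\Lambda+1 .
\]
Sum \eqref{eq:toll} over the locked blocks of the output. On $\mathcal G$, their number is at most
\[
Y=2\sum_{j:\ t_j\in\mathcal C}(1+24m^2\omega_j)\bigl(2m\bar\psi(t_j)+4\Lambda+1\bigr).
\]
The times and weights are independent of the codebook. By \eqref{eq:window} and Lemma~\ref{lem:block}(b),
\[
\E Y\le\frac{22\Lambda(T+24m^2W)}{M}\le\frac{550\Lambda m^2W}{M}\le\frac m{400}
\]
when $C_1$ is large.

Let $A$ be the set of points with at least $m/4$ blocks locked at time $0$. By Markov's inequality, the output lies in $A$ with probability at most $0.02$, averaged over the codebook. There is thus a regular codebook for which $\tilde q(A)\le0.03$. Under the data distribution, the $m\ge100$ blocks are locked independently, each with probability at least $0.49$. By Hoeffding's inequality, $A$ has probability at least $0.99$. This proves the TV bound, and Lemma~\ref{lem:acc} gives the two error bounds.
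\end{proof}

The proof uses only that $|a_{kj}|\le\omega_j$ and that the $g_k$, $t_j$ and $\omega_j$ are independent of the codebook. The theorem therefore still holds if the $a_{kj}$ are chosen during the run, within bounds $\omega_j$ that are fixed in advance.

\begin{corollary}\label{cor:tv}
Suppose that a family of composition samplers of weight $O(1)$, indexed by $d$ and $T$, satisfies
\[
\TV\bigl(\tilde q,q(\cdot,0)\bigr)\le C\Bigl(\frac{d^p}{T^K}+d^C(\es+\ej)\Bigr)\log^C(2dT)
\]
for all data in $\mathcal D_d$ and all learned scores that are smooth in $x$, with constants $C,p,K>0$. Then $p\ge2K/3$.
\end{corollary}
\begin{proof}
Otherwise, choose $a\in(p/K,2/3)$, $T=\lceil d^a\rceil$ and $\varepsilon=d^{-C-1}$. The bound tends to zero as $d\to\infty$, contradicting Theorem~\ref{thm:tv}.
\end{proof}

In particular, no composition sampler of bounded weight has the rate $d/T^2$ on all of $\mathcal D_d$. This does not contradict \cite{LLG}, whose constants depend on regularity parameters that are not uniform over $\mathcal D_d$.

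\section{Hellinger error of the sampler}
Applied to $X/2$ with smoothing variance $1/4$, \cite[Theorem 1.1]{Settling} gives the following. For each fixed $b>0$, an adaptive algorithm with $\tilde O(\sqrt d)$ evaluations satisfies
\begin{equation}\label{eq:adaptive}
\He\bigl(\tilde q,q(\cdot,0)\bigr)\le d^{-b}+\tilde O(d^{1/4})\,\es
\end{equation}
on $\mathcal D_d$. We show that composition samplers of bounded weight need about $d$ evaluations for a guarantee of this form, even if $d^{1/4}$ is replaced by any fixed power of $d$.

\subsection{Lower bound}
Here the number of blocks is constant. It is then rare for all blocks to be in transition at once, but much less rare for the sampler than under the true distribution.

\begin{theorem}\label{thm:hel}
Fix $\eta\in(0,1)$ and $b\ge1$. Let $d$ be sufficiently large in terms of $\eta$ and $b$, and put $\varepsilon=d^{-b}$. Suppose that $1\le W\le T$ and $TW\le d^{1-\eta}$. For every composition sampler with $T$ evaluations and weight at most $W$, there are a data distribution in $\mathcal D_d$ and a Borel learned score such that
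\[
\es\le\varepsilon,\qquad \He\bigl(\tilde q,q(\cdot,0)\bigr)\ge d^{-5}\varepsilon^{1-\eta}.
\]
\end{theorem}
\begin{proof}
Take $P=\lfloor4b\rfloor$, $n=\lfloor d/(2P)\rfloor$, $m=\lceil\sqrt{T/W}\rceil$ and $\Lambda=C_0\log(d/\varepsilon)$. Assumption~\ref{ass} holds for large $d$, and $x^\perp$ has dimension $D\ge d/2$.

If two evaluations have the same time and the same coefficients in \eqref{eq:sampler}, delete the later one and use the earlier one in its place. This preserves the output and does not increase the weight. After repeating this operation, we may assume that no such pair exists.

\emph{Step 1: an evaluation at which $\psi$ is too large.}
Run the sampler with $r^0$. Suppose that, for some regular codebook, the first output block is locked with probability at most $1/4$. Then $\He\ge\TV\ge0.24$, and we are done by Lemma~\ref{lem:acc}. Assume from now on that there is no such codebook.

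Define $\mathcal R$ by backward recursion: $T+1\in\mathcal R$, and $j\in\mathcal R$ if $|a_{kj}|\ge d^{-3}$ for some $k\in\mathcal R$. Put
\[
p(t)=\max\{\bar\psi(t),d^{-1/2}\},\qquad \Sigma=\sum_{j:\ t_j\in\mathcal C}(1+24m^2\omega_j)\,p(t_j).
\]
By \eqref{eq:window} and Lemma~\ref{lem:block}(b),
\[
\E\Sigma\le\frac{CmW\log d}{M}\le C_b\,d^{-\eta/2}\log^{3/2}d .
\]

Let $\PP'$ and $\E'$ be conditional on the codebook, the times and the coefficients. Let $\pi=\PP'(x_{T+1}^1\text{ is locked})$. We have $\E\pi\ge0.24$, so $\PP(\pi\ge0.1)\ge0.14$. By Lemma~\ref{lem:block} and Markov's inequality, the following hold together with probability at least $0.1$:
\begin{itemize}
\item $\pi\ge0.1$ and $\Sigma\le100\,\E\Sigma$;
\item the codebook is regular and all the $t_j$ are good;
\item $\PP'(\max_ku(g_k^1,t_k)>B/2)\le0.01$.
\end{itemize}
On this event, the evaluations outside $\mathcal R$ move any $x_k^1$ with $k\in\mathcal R$ by at most $6\sqrt n\,Td^{-3}\le1/(24m)$. Taking $\E'$ in Lemma~\ref{lem:path} gives
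\[
0.09\le2\sum_{j\in\mathcal R,\ t_j\in\mathcal C}(1+24m^2\omega_j)\,\E'\psi(x_j^1,t_j).
\]
Comparing with $\Sigma$, we find an evaluation $j_*\in\mathcal R$ with
\begin{equation}\label{eq:ratio}
\frac{\E'\psi(x_{j_*}^1,t_{j_*})}{p(t_{j_*})}\ge\frac{d^{\eta/2}}{\log^2d}.
\end{equation}

\emph{Step 2: a randomized score.}
Give each evaluation independent labels $U\sim\mathcal N(0,I_D)$ and $V\sim\mathrm{Unif}[0,1]$. Say that the evaluation at $(x,t)$ is \emph{flagged} if $\|x^\perp\|>2\sqrt D$ or
\[
V\le\vartheta(x,t):=\varepsilon^2d^{-8}\prod_{i=1}^P\frac{\psi(x^i,t)}{p(t)} .
\]
Note that $\vartheta\le\varepsilon^2d^{P/2}\le1$. On the blocks, the answer remains $r^0$. On the last $D$ coordinates, it is $5d^3U$ if the evaluation is flagged and $(\varepsilon/d)U$ otherwise. Under $q(\cdot,t)$, the probability of a flag is at most $\varepsilon^2d^{-8}+e^{-D/2}$. The added mean-square error is therefore at most $27\varepsilon^2/d$ for large $d$.

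The blocks evolve as in Step 1. Under $\PP'$ they are independent and identically distributed. By \eqref{eq:ratio}, evaluation $j_*$ is flagged with conditional probability at least $\varepsilon^2d^{-8}(d^{\eta/2}/\log^2d)^P$.

Form the matrix whose columns are the labels $U$ and the vectors $\xi_i^\perp$. It is a standard Gaussian matrix with $D$ rows and at most $2T+1\le D/16$ columns. For a standard Gaussian $D\times k$ matrix, the smallest singular value is below $\sqrt D-\sqrt k-y$ with probability at most $e^{-y^2/2}$ \cite[Theorem II.13]{DS}. Ours is thus at least $\sqrt D/2$, except with probability $e^{-D/32}$.

Each $x_k^\perp$ is a linear combination of these columns. Outside the exceptional event, if $j$ is flagged and $|a_{kj}|\ge d^{-3}$, then $\|x_k^\perp\|\ge\frac52\sqrt D$. By the definition of $\mathcal R$, a flag at $j_*$ propagates to the output. Let $A=\{\|x^\perp\|>2\sqrt D\}$. Since $P\ge4b-1$,
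\begin{equation}\label{eq:flag}
\PP(\text{the codebook is regular},\ x_{T+1}\in A)\ge0.1\,\varepsilon^2d^{-8}\Bigl(\frac{d^{\eta/2}}{\log^2d}\Bigr)^P-e^{-D/32}\ge2d^{-9}\varepsilon^{2-2\eta}.
\end{equation}

\emph{Step 3: a fixed function.}
By \eqref{eq:flag}, we can fix a regular codebook for which $\PP(x_{T+1}\in A)\ge2d^{-9}\varepsilon^{2-2\eta}$. In Step 2 the pairs $(x_j,t_j)$ are almost surely distinct. Indeed, for two evaluations at the same time, the difference of the vectors $x^\perp$ is a nontrivial combination of linearly independent columns.

Partition $\R^d\times[0,\infty)$ into cubes of side $\zeta$. Attach independent labels $(U,V)$ to the cubes instead of the evaluations. This defines a random Borel function. Its run can be coupled with that of Step 2 until two evaluations fall in the same cube, and the probability of this tends to zero as $\zeta\to0$.

At a fixed time, the added mean-square error is a sum of independent contributions from the cubes. Its mean is at most $27\varepsilon^2/d$. Its variance is at most a constant, depending on $d$, times the largest $q(\cdot,t)$-mass of a cube. The variance thus tends to zero uniformly in $t$.

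At every time where the added error exceeds $\varepsilon^2/2$, replace the function by $r^0$. Now $\es\le\varepsilon$ for all labels. The probability that the sampler uses a replaced time tends to zero as well. For small $\zeta$, some choice of labels therefore gives $\tilde q(A)\ge d^{-9}\varepsilon^{2-2\eta}$. The data give $A$ probability at most $e^{-D/2}$, so $\He\ge d^{-9/2}\varepsilon^{1-\eta}-e^{-D/4}\ge d^{-5}\varepsilon^{1-\eta}$.
\end{proof}

\subsection{A matching sampler}
We compose a high-order backward step of \eqref{eq:ode} with an exact forward noising step, as in \cite{Karras,Restart}. Nearly linear complexity of high-order solvers is known under Jacobian or smoothness conditions on the learned score \cite{LiHigh,Huang}, and rejection sampling attains it without them \cite{FORS}. Here we need a composition sampler that uses $\es$ alone.

Fix an integer $K\ge1$. In this subsection, $C$ denotes constants independent of $d$ and of the data, and $d$ is large. Formula \eqref{eq:marg} also defines $q(\cdot,t)$ for $t\ge-1/8$, and there $\sigma\ge1/2$. Given $(x,t)$, the posterior of $X$ has density proportional to $e^{-\|Z\|^2/2}$ with respect to the law of $X$, where $Z=(x-\rho X)/\sigma$. With $\bar Z=\E[Z\mid x]$, we have $s=-\bar Z/\sigma$. The first lemma is a standard posterior-moment computation; compare \cite{Huang,GCS}.

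\begin{lemma}\label{lem:time}
Let $x(t)\sim q(\cdot,t)$ solve \eqref{eq:ode}, with data in $\mathcal D_d$. Then $\|x^{(k+1)}(t)\|_{L^2}\le Cd^{k+1/2}$ for $0\le k\le K$ and $t\ge-1/8$.
\end{lemma}
\begin{proof}
Along the flow, with $X$ fixed, $Z'=(\bar Z-Z)/\sigma^2$. The log-weight $-\|Z\|^2/2$ has derivative $\langle Z,Z-\bar Z\rangle/\sigma^2$. Consider monomials in conditionally independent copies of $Z$, each being one copy multiplied by a product of inner products. The time derivative of the posterior mean of such a monomial is a combination of posterior means of monomials whose degree is larger by at most two. The number of terms does not depend on $d$, and $\sigma^{-1}$ has bounded derivatives.

Each copy is marginally standard Gaussian. By H\"older's inequality, the $k$th derivative of $s(x(t),t)$ has $L^2$ norm at most $Cd^{k+1/2}$. The claim follows by induction from $x'=-x-s$ and $\E\|x(t)\|^2\le4d$.
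\end{proof}

An $L^2$ bound says nothing about $r_\theta$ at a given point. We therefore evaluate it at randomly shifted points and extrapolate the shift to zero. With a fresh $\xi\sim\mathcal N(0,I_d)$, put
\begin{equation}\label{eq:eval}
\hat r(\hat x,t)=\sum_{l=1}^K(-1)^{l+1}\binom Kl r_\theta(\hat x+ld^{-2}\xi,t),\qquad \kappa=d^{-5/2}.
\end{equation}

\begin{lemma}\label{lem:eval}
Let $t\ge0$ and $x\sim q(\cdot,t)$. Let $\hat x$ be any random vector, and let $\xi$ be independent of $(x,\hat x)$. There are an event $\mathcal B$ with $\PP(\mathcal B)\le2e^{-d/2}$ and a variable $\mathcal E\ge0$ with $\|\mathcal E\|_{L^2}\le C\es$ such that
\[
\|\hat r(\hat x,t)-r(x,t)\|\le Cd\|\hat x-x\|+Cd^{1/2-K}+\mathcal E
\]
on $\mathcal A=\mathcal B^c\cap\{\|\hat x-x\|\le\kappa\}$.
\end{lemma}
\begin{proof}
Call $x$ typical if $\E[e^{\|Z\|^2/4}\mid x]\le e^d$. Let $\mathcal B$ be the event that $x$ is not typical or $\|\xi\|>2\sqrt d$. Since $\E e^{\|Z\|^2/4}=2^{d/2}$, we have $\PP(\mathcal B)\le2e^{-d/2}$.

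Let $x$ be typical and $\|y\|\le d^{-1/2}$. Jensen's inequality gives $\E[e^{\|Z\|^2/(4d)}\mid x]\le e$, and hence
\[
\frac{q(x+y,t)}{q(x,t)}=\E\bigl[e^{-\langle Z,y\rangle/\sigma-\|y\|^2/(2\sigma^2)}\bigm|x\bigr]\in[C^{-1},C].
\]
The same change of weight shows that the $k$th posterior moment of $\|Z\|$ at $x+y$ is at most $Cd^{k/2}$ for $k\le K+1$. Up to signs and a bounded multiple of the identity, the derivatives of $r$ are posterior cumulants of $Z/\sigma$. Its $k$th derivative in unit directions at $x+y$ is therefore at most $Cd^{(k+1)/2}$ for $1\le k\le K$.

On $\mathcal A$, all points in \eqref{eq:eval} lie within $d^{-1/2}$ of $x$. With $r$ in place of $r_\theta$, the sum in \eqref{eq:eval} differs from $r(\hat x,t)$ by a $K$th finite difference. This is at most $Cd^{(K+1)/2}(2d^{-3/2})^K\le Cd^{1/2-K}$. Also $\|r(\hat x,t)-r(x,t)\|\le Cd\|\hat x-x\|$.

It remains to bound $\mathcal E=\one_{\mathcal A}\sum_l\binom Kl\|(r_\theta-r)(w_l,t)\|$, where $w_l=\hat x+ld^{-2}\xi$. Let $\varphi$ be the density of $\mathcal N(0,l^2d^{-4}I)$. On $\mathcal A$ we have $\varphi(w_l-\hat x)\le e^3\varphi(w_l-x)$ and $q(x,t)\le Cq(w_l,t)$. For $f\ge0$, it follows that
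\[
\E[f(w_l);\mathcal A]\le C\iint f(w)\,q(w,t)\,\varphi(w-x)\,\td x\,\td w=C\,\E_{q(\cdot,t)}f .
\]
Take $f=\|r_\theta-r\|^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $\eta\in(0,1)$ and $b\ge1$. For all sufficiently large $d$, there is a composition sampler with at most $d^{1+\eta}$ evaluations and weight $O_{\eta,b}(1)$ such that
\[
\He\bigl(\tilde q,q(\cdot,0)\bigr)\le d^{-b}+d^3\es
\]
for every data distribution in $\mathcal D_d$ and every Borel learned score.
\end{theorem}
\begin{proof}
Take $h=d^{-1-\eta/2}$, $K=\lceil2(b+4)/\eta\rceil$ and $L=K+\lceil K\log_2d\rceil$. Put $\tau_i=2^{i+1-L}h$ for $0\le i\le L$.

One \emph{phase} maps a state $x$ at time $t\ge h$ to a state at time $t-h$. It sets $\hat y_i=x$ for $i<K$ and takes the Adams--Bashforth steps
\[
\hat y_i=\hat y_{i-1}+\tau_i\sum_{l=1}^K\beta_l\,\hat r(\hat y_{i-l},t-\tau_{i-l}),\qquad K\le i\le L,
\]
computing each value of $\hat r$ once. Here the $\tau_i\beta_l$ are the weights that integrate polynomials of degree below $K$ exactly over $[\tau_{i-1},\tau_i]$. The nodes are geometric, so the $\beta_l$ depend only on $K$. The phase returns $e^{-h}\hat y_L+\sqrt{1-e^{-2h}}\,\xi$ with a fresh Gaussian $\xi$. Since $\tau_{L-1}=h$, all evaluations are at nonnegative times.

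The sampler starts from $\mathcal N(0,I_d)$ at time $Sh$, where $S=\lceil(b+2)h^{-1}\log d\rceil$, and runs $S$ phases. It uses $SKL\le d^{1+\eta}$ evaluations. An evaluation at node $i$ has $\omega_j\le C\tau_i$. Each phase thus contributes at most $Ch$ to the weight, and $W=O(1)$.

To analyse a phase, let $x\sim q(\cdot,t)$ and let $y(\tau)$ solve $y'=r(y,t-\tau)$ with $y(0)=x$. Put $\delta_i=\|\hat y_i-y(\tau_i)\|$. By Lemma~\ref{lem:time}, $\|\delta_i\|_{L^2}\le Chd^{1/2-K}$ for $i<K$. By the same lemma and Taylor's formula with integral remainder, the truncation error of step $i$ on the exact solution has $L^2$ norm at most $C\tau_i\sqrt d\,(hd)^K$.

Apply Lemma~\ref{lem:eval} at each of the $L$ evaluation nodes, and let $\mathcal B$ be the union of the exceptional events. Add up the initial errors, the truncation errors, and the terms $Cd^{1/2-K}+\mathcal E$ multiplied by the absolute values of their quadrature weights. Let $\Xi$ be twice this sum. Since $\sum_i\tau_i\le4h$,
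\[
\|\Xi\|_{L^2}\le Ch\bigl(\es+d^{1/2-K\eta/2}\bigr).
\]
Outside $\mathcal B$, as long as the earlier errors are at most $\kappa$, we have $\delta_i\le\Xi/2+Chd\max_{j<i}\delta_j$. For large $d$, $Chd\le1/2$. By induction, $\delta_L\le\Xi$ on $\mathcal B^c\cap\{\Xi\le\kappa\}$.

The point $y(\tau_L)$ has law $q(\cdot,t-2h)$, and the noising step maps this law to $q(\cdot,t-h)$. The Gaussians obtained by noising $\hat y_L$ and $y(\tau_L)$ are at squared Hellinger distance at most $\min\{2,\delta_L^2/(4h)\}$. By joint convexity of $\He^2$, the squared distance between the output of the phase and $q(\cdot,t-h)$ is at most
\[
2\PP(\mathcal B)+2\PP(\Xi>\kappa)+\frac{\E\Xi^2}{4h}\le4Le^{-d/2}+3d^5\,\E\Xi^2 .
\]

Finally, convexity gives $\mathrm{KL}(q(\cdot,Sh)\,\|\,\gamma)\le3d\rho(Sh)^2\le2d^{-2b-3}$. The triangle and data-processing inequalities for $\He$ yield
\[
\He\bigl(\tilde q,q(\cdot,0)\bigr)\le2d^{-b-3/2}+2S\sqrt L\,e^{-d/4}+Cd^{5/2}\bigl(\es+d^{-b-7/2}\bigr)\log d .
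\]
For large $d$, this is at most $d^{-b}+d^3\es$.
\end{proof}

Call $p>0$ \emph{admissible} for a class of samplers if there is a constant $C$ with the following property. For every $b\ge1$ and all large $d$, some sampler in the class uses at most $d^p$ evaluations and satisfies $\He\le d^{-b}+d^C\es$ for all data in $\mathcal D_d$ and all Borel learned scores. By \eqref{eq:adaptive}, every $p>1/2$ is admissible for unrestricted algorithms.

\begin{corollary}
For composition samplers of weight $O(1)$, and also for those of weight $d^{o(1)}$, the infimum of the admissible exponents is $1$.
\end{corollary}
\begin{proof}
Every $p>1$ is admissible by Theorem~\ref{thm:upper}. For $p<1$, take $\eta=(1-p)/2$ and $b>(C+5)/\eta$. After adding unused evaluations so that $T=\lfloor d^p\rfloor$, Theorem~\ref{thm:hel} gives $\He\ge d^{-b+b\eta-5}$ with $\es\le d^{-b}$. For large $d$, this exceeds $d^{-b}+d^{C-b}$.
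\end{proof}

\section{Conclusion}
We have shown that no choice of splitting order, time grid or injected noise, made independently of the data, lets a composition sampler of bounded weight attain the square-root complexity for general data and inexact scores. With inverse-polynomial score and Jacobian errors, such samplers need $\tilde\Omega(d^{2/3})$ evaluations for constant TV accuracy. For a Hellinger error that is linear in the score error down to every inverse-polynomial level, their optimal exponent is one.

Three questions remain. The exponent for constant TV accuracy lies between our $2/3$ and the value $1$ attained by DDPM \cite{Benton,LiYan}. Our arguments do not apply to exact scores or to schedules tuned to the data. They also give nothing beyond $\sqrt d$ when $W$ is of order $T$, that is, when the coefficients do not shrink with the step size.

\begin{thebibliography}{99}
\bibitem{Ho} J. Ho, A. Jain and P. Abbeel, ``Denoising diffusion probabilistic models,'' \emph{NeurIPS}, 2020.
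\bibitem{Song} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole, ``Score-based generative modeling through stochastic differential equations,'' \emph{ICLR}, 2021.
\bibitem{DDIM} J. Song, C. Meng and S. Ermon, ``Denoising diffusion implicit models,'' \emph{ICLR}, 2021.
\bibitem{Lu} C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li and J. Zhu, ``DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps,'' \emph{NeurIPS}, 2022.
\bibitem{Karras} T. Karras, M. Aittala, T. Aila and S. Laine, ``Elucidating the design space of diffusion-based generative models,'' \emph{NeurIPS}, 2022.
\bibitem{Benton} J. Benton, V. De Bortoli, A. Doucet and G. Deligiannidis, ``Nearly $d$-linear convergence bounds for diffusion models via stochastic localization,'' \emph{ICLR}, 2024.
\bibitem{LiYan} G. Li and Y. Yan, ``$O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions,'' \emph{ICLR}, 2025.
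\bibitem{LiHigh} G. Li, Y. Zhou, Y. Wei and Y. Chen, ``Faster diffusion models via higher-order approximation,'' arXiv:2506.24042, 2025.
\bibitem{Huang} D. Z. Huang, J. Huang and Z. Lin, ``Fast convergence for high-order ODE solvers in diffusion probabilistic models,'' arXiv:2506.13061, 2025.
\bibitem{Gupta} S. Gupta, L. Cai and S. Chen, ``Faster diffusion sampling with randomized midpoints: Sequential and parallel,'' arXiv:2406.00924, 2024.
\bibitem{LLG} P. Liu, Z. Liu and Y. Gu, ``Operator splitting based diffusion samplers and improved convergence analysis,'' arXiv:2601.17375, 2026.
\bibitem{XP} Z. Xun and E. Price, ``Query lower bounds for diffusion sampling,'' arXiv:2604.10857, 2026.
\bibitem{Settling} F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang and M. S. Zhang, ``Settling the query complexity of diffusion model sampling,'' arXiv:2612.31494, 2026.
\bibitem{WZ} S. Wang and X. Zhang, ``Score accuracy and the query complexity of diffusion sampling,'' arXiv:2612.27482, 2026.
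\bibitem{Jiao} Y. Jiao, Y. Zhou and G. Li, ``Optimal convergence analysis of DDPM for general distributions,'' preprint, 2025.
\bibitem{Kou} Y. Kou and Y. Wang, ``Lower bounds for parallel diffusion sampling,'' arXiv:2610.09166, 2026.
\bibitem{DS} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001, pp.~317--366.
\bibitem{Restart} Y. Xu, M. Deng, X. Cheng, Y. Tian, Z. Liu and T. Jaakkola, ``Restart sampling for improving generative processes,'' \emph{NeurIPS}, 2023.
\bibitem{FORS} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin, ``High-accuracy sampling for diffusion models and log-concave distributions,'' arXiv:2602.01338, 2026.
\bibitem{GCS} K. Gatmiry, S. Chen and A. Salim, ``High-accuracy and dimension-free sampling with diffusions,'' arXiv:2601.10708, 2026.
\end{thebibliography}
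\end{document}
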